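# The Heavy-Traffic Exponent of Peak Age for an Acknowledgment-Based Sensor Blocked by a Data Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** A grid-connected node with a data queue and an energy harvesting (EH) sensor share a slotted channel. We consider the case where the data node transmits whenever it has a packet, its link is lossy, and a status update can get through only while the queue is empty. The sensor sees only the acknowledgments (ACKs) of its own updates. It must therefore look for empty slots by transmitting, which slows down the queue. Let $\epsilon$ be the gap between the data arrival rate and the capacity of the data link. The best fixed transmission probability gives an average peak age of order $\epsilon^{-2}$, while a sensor that sees the queue achieves order $\epsilon^{-1}$. We prove that the optimum over all ACK-based policies is $\epsilon^{-(2-\nu^*)+o(1)}$. The number $\nu^*$ solves an explicit equation in parabolic cylinder functions, and it takes every value in $(0,1)$ as the channel varies. The exponent is approached by a transmission probability that *decreases* as the inverse square root of the age, up to a cutoff.

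**Index Terms:** Age of information, energy harvesting, random access, heavy traffic, backoff.

## I. Introduction

The Age of Information (AoI) measures how old the newest update at a destination is [1]. When every update is fresh at transmission, the average peak AoI equals the mean time between deliveries.

Chen, Pappas, Björnson and Larsson [2] studied an EH sensor that shares a multiple access channel with a bursty data node. Their model contains a loop: the sensor does better when the data queue is empty, but its attempts keep the queue from emptying. Their sensor transmits with a fixed probability and makes no use of ACKs.

We ask how much the sensor can gain from its own ACKs. The question is sharpest when data packets always erase updates. A success then shows that the queue is empty, so another attempt is attractive. After several failures, frequent attempts drive the queue away from zero, while rare attempts miss its visits to zero.

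### A. Related Works

In [3], the model of [2] is optimized over fixed transmission probabilities, for both average and peak AoI. That work also gives a centralized scheduler which observes the queue. A related shared access network with fixed probabilities is treated in [4]. On a link whose losses do not react to the sender, an optimal rate-limited policy transmits when the age is large [5].

The closest control problem is that of Stahlbuhk, Shrader and Modiano [6]. There, an adaptive user shares a collision channel with an uncooperative queue that it cannot observe. They formulate a partially observable decision problem and bound the optimal throughput, which is the reciprocal of our peak AoI. The stability of ACK-based backoff among many queues is analyzed in [7]. To our knowledge, the heavy-traffic exponent found here has not appeared before.

Exponents defined by confluent hypergeometric functions are classical for Brownian motion absorbed at a *given* square-root boundary [8], [9]. Our achievability proof uses the test functions of that theory. In our problem the boundary is chosen by the policy, and it absorbs only in proportion to its speed. The proof that no other boundary does better is inspired by Jarzynski's exponential form of the second law of thermodynamics [10], although it uses no result from that paper.

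### B. Contribution

Under the assumptions of Section II, we determine the exact heavy-traffic exponent of the minimum peak AoI. The lower bound covers every ACK-based policy, with arbitrary memory and randomization. The matching policies depend only on the current age. They also approach the best possible exponents of the data delay and of the average AoI.

## II. System Model

Nodes $S_1$ and $S_2$ send to a common destination in slotted time. Packets reach the infinite buffer of $S_1$ at the ends of slots, as a Bernoulli process of rate $\lambda$. Node $S_1$ transmits whenever its queue is non-empty ($q_1=1$ in [2]) and repeats a packet until it is received.

Node $S_2$ has an infinite battery, charged by a Bernoulli process of fixed rate $\delta>0$. Each attempt uses one energy unit and carries a fresh update. Data arrivals, energy arrivals and channel states are independent, and each is i.i.d. over slots.

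A policy of $S_2$ is *ACK-based* if its decisions depend only on its past attempts and their outcomes, its energy arrivals, and private randomness. It may know all system parameters. It neither senses the channel nor hears the ACKs sent to $S_1$.

The system starts just after a delivery. Let $X_k$ be the $k$-th time between deliveries. During this time the age $\Delta$ runs through $1,\dots,X_k$. We use three long-run sample averages:

- the *peak AoI* is the average of the $X_k$, and is infinite if deliveries stop;
- the *average AoI* is the time average of $\Delta$;
- the *delay* is the time-average queue length divided by $\lambda$.

Lower bounds refer to lower limits, and upper bounds to upper limits.

### A. Physical Layer Model

As in [2], $p_{i/i}$ is the success probability of $S_i$ alone, and $p_{i/1,2}$ is its success probability when both nodes transmit. We assume

$$0\le p_{1/1,2}<p_{1/1}<1,\qquad p_{2/2}>0,\qquad p_{2/1,2}=0. \tag{1}$$

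This covers the collision channel with erasures, and channels where only the grid-connected node can capture the receiver. It does not cover the Rayleigh formulas of [2], which give $p_{2/1,2}>0$; see Section III-B. We write

$$\mu=p_{1/1},\quad d=p_{1/1}-p_{1/1,2},\quad p=p_{2/2},\quad \epsilon=\mu-\lambda,\quad g=\frac{p(1-\mu)}{d}.$$

Heavy traffic means $\epsilon\downarrow0$ with the channel and $\delta$ fixed. The letter $C$ denotes positive constants that do not depend on time, on $\epsilon$ or on the schedule of attempts.

## III. Performance Analysis of Node $S_1$

### A. The Queue Between Two Deliveries

Number the slots after a delivery by $t=0,1,\dots$, so that $\Delta=t+1$. Let $u_t\in\{0,1\}$ indicate an attempt by $S_2$. The queue length in slot $t$ is $Y_t+A_t$, where $A_t$ is the arrival at the end of the previous slot. We have

$$Y_0=0,\qquad Y_{t+1}=(Y_t+A_t-D_t)^+, \tag{2}$$

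where $D_t$ is Bernoulli with mean $\mu_{u_t}$, and $\mu_u=\mu-du$. If $u_t=1$ and $Y_t=A_t=0$, slot $t$ is a delivery with probability $p$. Let $X$ count the slots up to and including the next delivery.

Fix a schedule $(u_t)$. The monotone coupling in (2) shows that $\Pr(X>t)$ is nondecreasing in $\lambda$ and in the initial state.

Let $N$ be the number of attempts in a cycle. Since $Y_X=0$ and $Y_{t+1}-Y_t\ge A_t-D_t$, Wald's identity gives, whenever $\mathbb E[X]<\infty$,

$$d\,\mathbb E[N]\le\epsilon\,\mathbb E[X]. \tag{3}$$

### B. Reference Cases

Under any policy, the queue dominates the one obtained when $S_2$ is silent. In that case (2) is a reversible chain with stationary mean $\lambda(1-\mu)/\epsilon$. Its mean hitting time of $0$ from $j$ is $j/\epsilon$. The age is at least the time since this chain last visited $0$. By reversibility, every policy, even one that sees the queue, satisfies

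$$\text{delay}\ge\frac{1-\mu}{\epsilon},\qquad \text{average AoI}\ge\frac{\lambda(1-\mu)}{\epsilon^2}. \tag{4}$$

For small $\epsilon$, a sensor that sees the queue can use all empty slots, and its peak AoI is $\mu/(p\epsilon)$. With a fixed probability $q_2<\epsilon/d$, the peak AoI is [3, Eqs. (25), (32)]

$$\frac{\mu-dq_2}{p\,q_2(\epsilon-dq_2)}.$$

The minimum over $q_2$ is asymptotic to $4d\mu/(p\epsilon^2)$.

Two cases excluded by (1) are elementary.

- If $p_{2/1,2}>0$, stability allows at most $\epsilon/d$ attempts per slot. The choice $q_2=\epsilon/(2d)$ then gives the optimal order $\epsilon^{-1}$.
- If $p_{2/1,2}=0$ and $\mu=1$, a success requires $A_t=0$. Hence $\mathbb E[N]\ge1/\epsilon$, and (3) forces order $\epsilon^{-2}$.

### C. Merging the Lowest Queue States

For the lower bound we need a comparison chain in which a single attempt has only a small effect at the boundary. Let $\lambda=\mu$ and put

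$$a=\mu(1-\mu),\qquad a_u^+=\mu(1-\mu_u),\qquad a_u^-=\mu_u(1-\mu).$$

Then $a_0^\pm=a$ and $a_u^+-a_u^-=du$.

**Lemma 1.** *Let $\lambda=\mu$ and fix an integer $m\ge2$. There are nonnegative numbers $\pi_t^0,\pi_t^1$, both equal to $1/m+O(1/t)$, with $\pi_t^1\le1/m$ and $\pi_t^0+\pi_t^1\le1$, such that the following holds for every deterministic schedule.*

*With $u=u_t$, let the kernel $K_t$ move from $j\ge1$ to $j\pm1$ with probability $a_u^\pm$ and otherwise stay. At the boundary, let*

$$K_t(0,1)=\alpha_t:=a_u^+\pi_t^1,\qquad K_t(0,0)=1-\alpha_t-ugd\,\pi_t^0 .$$

*Then $\Pr(X>t)\ge\sum_j(K_0\cdots K_{t-1})(0,j)$.*

*Proof.* Let $x_t$ be the law of $Y_t$ when $S_2$ is silent. Let $W_t$ be a sum of $t$ independent differences of two independent Bernoulli$(\mu)$ variables. Folding this walk about $-1/2$ gives

$$x_t(j)=\Pr(W_t=j)+\Pr(W_t=j+1).$$

The right side is log-concave on $\mathbb Z$ and nonincreasing for $j\ge0$. Fourier inversion gives

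$$\Pr(W_t=0)-\Pr(W_t=j)=\frac1{2\pi}\int_{-\pi}^{\pi}(1-\cos jy)\big(1-2a(1-\cos y)\big)^t\,dy=O(j^2t^{-3/2}),$$

while $\Pr(W_t=0)$ has order $t^{-1/2}$. Define $\pi_t^0$ and $\pi_t^1$ as the masses at $0$ and $m-1$ of $x_t$ conditioned on $\{0,\dots,m-1\}$. They have the stated properties.

Now modify (2). Before slot $t$, redistribute the surviving mass on $\{0,\dots,m-1\}$ in proportion to $x_t$. Let $r_t$ be the surviving mass vector before this redistribution. We show by induction that $r_t/x_t$ is nondecreasing on the support $\{0,\dots,t\}$.

Redistribution replaces the first ratios by their weighted mean, which preserves monotonicity. Applying the arrival step to both vectors averages neighboring ratios, which also preserves it. A possible delivery only lowers the ratio at $0$. Applying service with probability $\mu_u$ to both vectors again averages neighboring ratios.

It remains to compare service with probabilities $\mu_u$ and $\mu$, applied to the law $w$ obtained from $x_t$ after the arrival. The ratio of the two results is at most $1$ at $0$. At $j\ge1$ it equals

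$$\frac{1-\mu_u+\mu_us_j}{1-\mu+\mu s_j},\qquad s_j=\frac{w(j+1)}{w(j)}.$$

For $j\ge1$, the $s_j$ are at most $1$ and nonincreasing. This ratio is therefore at least $1$ and nondecreasing, which completes the induction.

It follows that each redistribution moves mass stochastically downward. The survival probability under the remaining schedule is nondecreasing in the state. Inserting the redistributions one at a time, in chronological order, can thus only lower $\Pr(X>t)$. Finally, merge $\{0,\dots,m-1\}$ into one state $0$ and rename $m-1+j$ as $j$. Since $p(1-\mu)=gd$, the resulting kernels are the $K_t$. ∎

## IV. Peak AoI of Node $S_2$

For $0<\nu<1$, define

$$f_\nu(z)=\int_0^\infty\big(1-e^{-sz-s^2/2}\big)\,s^{-1-\nu}\,ds .$$

This is a constant multiple of $e^{z^2/4}$ times the parabolic cylinder function of order $\nu$. It is strictly increasing and concave, positive at $0$, and has a single zero $-c_\nu<0$. Integration by parts gives

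$$f_\nu''-zf_\nu'+\nu f_\nu=0. \tag{5}$$

As $z\to\infty$, the integral shows that $f_\nu$ has order $z^\nu$ and that $f_\nu^{(k)}=O(z^{\nu-k})$. Let

$$G(\nu)=\min_{0<c<c_\nu}\frac{f_\nu'(-c)}{c\,f_\nu(-c)}. \tag{6}$$

The minimum is attained because the ratio diverges at both ends.

**Lemma 2.** *If $\nu_1<\nu_2$, then $c_{\nu_2}<c_{\nu_1}$, and $f_{\nu_2}'/f_{\nu_2}>f_{\nu_1}'/f_{\nu_1}$ on $(-c_{\nu_2},\infty)$. The function $G$ is a continuous increasing bijection from $(0,1)$ to $(0,\infty)$.*

*Proof.* Write $f_i=f_{\nu_i}$. The function $e^{-z^2/2}(f_2'f_1-f_2f_1')$ vanishes at $+\infty$. By (5), its derivative is $(\nu_1-\nu_2)e^{-z^2/2}f_1f_2$. It is therefore positive at the larger of the two zeros and to its right. That zero cannot belong to $f_1$, since the function would be nonpositive there. This proves the first claim and the strict monotonicity of $G$.

For $\nu\ge\nu_1$, $1/G(\nu)$ is the maximum of the jointly continuous function $cf_\nu(-c)/f_\nu'(-c)$ over $[0,c_{\nu_1}]$. Hence $G$ is continuous.

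As $\nu\to0$, $f_\nu(-1)\to\infty$ while $f_\nu'(-1)$ stays bounded, so $G\to0$. As $\nu\to1$, the ratio $r=f_\nu(0)/f_\nu'(0)$ tends to $0$. Concavity gives $c_\nu\le r$ and $1/G\le r^2$, so $G\to\infty$. ∎

**Theorem 1.** *Assume (1), and let $\nu^*\in(0,1)$ be the unique solution of*

$$G(\nu^*)=g=\frac{p_{2/2}\,(1-p_{1/1})}{p_{1/1}-p_{1/1,2}}.$$

*For every $\eta>0$ there is $\beta>0$ such that the following hold for all sufficiently small $\epsilon>0$.*

*(a) Every ACK-based policy has peak AoI at least $\epsilon^{-(2-\nu^*)+\eta}$ almost surely.*

*(b) Let $T=\lceil\epsilon^{-2}\rceil$. Let $S_2$, when charged, transmit with probability*

$$q_2(\Delta)=\begin{cases}\min\{1/2,\ \beta/\sqrt\Delta\},&\Delta\le T,\\ \epsilon/(2d),&\Delta>T.\end{cases} \tag{7}$$

*Then, almost surely, the peak AoI is at most $\epsilon^{-(2-\nu^*)-\eta}$, the average AoI is at most $\epsilon^{-2-\eta}$, and the delay is at most $\epsilon^{-1-\eta}$.*

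By (a) and (4), none of the three exponents $2-\nu^*$, $2$ and $1$ can be lowered.

### A. When $S_2$ Uses an Arbitrary ACK-Based Policy

The main step is a bound for the critical queue that is uniform over all schedules.

**Lemma 3.** *Let $\lambda=\mu$ and $\eta>0$. For every deterministic schedule and all $t\ge1$,*

$$\Pr(X>t)\ge t^{-\nu^*/2-\eta}/C .$$

The proof compares $K_t$ with two kernels $M_t$ and $R_t$ that differ from it only in the $(0,0)$ entry. An attempt removes mass under $K_t$ and adds mass under $R_t$. In a suitable geometric mean, the addition outweighs the removal, whatever the schedule.

*Proof.* **Step 1: Parameters.** Take $\nu^*<\nu_1<\nu_2<1$ and $z_-\in(-c_{\nu_1},-c_{\nu_2})$. For $0\le c\le-z_-$, put

$$\kappa(c)=f_{\nu_1}'(-c)/f_{\nu_1}(-c).$$

Let $F(z)=f_{\nu_2}(z)+\zeta(3/\nu_2-z^2)$. For small $\zeta>0$, (5), Lemma 2 and compactness give $F(z_-)<0<F(0)$ and

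$$F''-zF'+\nu_2F\ge\zeta,\qquad F'(-c)>\kappa(c)F(-c)^+\quad(0\le c\le-z_-). \tag{8}$$

Choose $z_+>0$ with $F(z_+)<0$, and let $J=[z_-,z_+]$.

Choose $g<g'<\min\{G(\nu_1),g+1\}$ and put $\omega=1/(1+g')$. Since $\kappa>0$ and $\kappa(c)\ge G(\nu_1)c$, there is $\sigma>0$ with

$$\kappa(c)>g'(c+\sigma)\quad(0\le c\le-z_-),\qquad 3\sigma\le\omega d(g'-g). \tag{9}$$

We will fix a large $m$, and then a large starting time $t_0$. The constants in the $O$-terms below may depend on $m$, but not on $t_0$ or on the schedule.

Away from $0$, a step has mean $du$ and variance $v_u=a+\mu_u(1-\mu_u)$. For $t\ge t_0$, define

$$b_t=d\sum_{s=t_0}^{t-1}u_s,\qquad \tau_t=t_0+\sum_{s=t_0}^{t-1}v_{u_s},\qquad z_t(j)=\frac{j-b_t}{\sqrt{\tau_t}} .$$

Then $at\le\tau_t\le t$. Call a state $j\ge0$ *admissible* at time $t$ if $z_t(j)\in J$. We abbreviate $\tau=\tau_t$, $c=b_t/\sqrt\tau$ and $\kappa=\kappa(c)$.

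**Step 2: Three kernels.** When $0$ is admissible, give each kernel the $(0,0)$ entry $1-\alpha_t-k$, with $k$ as follows. All other entries are those of $K_t$.

| Kernel | $k$ if $u_t=0$ | $k$ if $u_t=1$ |
|---|---|---|
| $K_t$ | $0$ | $gd\,\pi_t^0$ |
| $M_t$ | $a\kappa/(m\sqrt\tau)$ | $-\sigma/m$ |
| $R_t$ | $a(\kappa+c+\sigma)/(m\sqrt\tau)$ | $-(d-\sigma)/m$ |

For large $m$ and $t_0$, Taylor's formula gives, with an absolute constant $C_0$,

$$K_t(0,0)^\omega R_t(0,0)^{1-\omega}-M_t(0,0)\ge k_M-\omega k_K-(1-\omega)k_R-C_0(k_K^2+k_R^2).$$

If $u_t=0$, the right side equals

$$\frac{a\omega}{m\sqrt\tau}\,[\kappa-g'(c+\sigma)]+O(1/\tau).$$

If $u_t=1$, it is at least $\sigma/m-2C_0/m^2+O(1/\tau)$, by (9). Fix $m>\max\{8,4C_0/\sigma\}$. Both expressions are then positive for large $t_0$.

Let $Z_K(t)$, $Z_M(t)$ and $Z_R(t)$ be the total weights of the paths that start from $0$ at time $t_0$ and stay admissible through time $t$. Hölder's inequality over paths gives

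$$Z_M(t)\le Z_K(t)^\omega Z_R(t)^{1-\omega}. \tag{10}$$

**Step 3: Upper bound on $Z_R$.** Let

$$P(\tau,y)=\tau^{-(1+\nu^*)/2}f_{\nu_1}(y/\sqrt\tau)\,e^{-y^2/(2\tau)}.$$

This is positive when $y/\sqrt\tau$ lies in a neighborhood of $J$. By (5),

$$\partial_\tau P-\tfrac12\partial_y^2P=\frac{\nu_1-\nu^*}{2\tau}P. \tag{11}$$

Put $\rho_t(j)=P(\tau_t,j-b_t)$ for $j\ge1$, and $\rho_t(0)=mP(\tau_t,-b_t)$. We claim that

$$\sum_{i\text{ admissible}}\rho_t(i)R_t(i,j)\le\rho_{t+1}(j)$$

for every $j$ admissible at time $t+1$.

Suppose $j\ge1$. Since $m\alpha_t\le a_u^+$, the left side is at most $\mathbb E[P(\tau,j-b_{t+1}-\xi)]$, where $\xi$ is the centered step. By Taylor's formula and (11), this equals

$$\rho_{t+1}(j)\Big[1-\frac{v_u(\nu_1-\nu^*)}{2\tau}+O(\tau^{-3/2})\Big].$$

Suppose $j=0$, and divide both sides by $\rho_t(0)$. If $0$ is not admissible at time $t$, the left side is $a_u^-/m+o(1)$ and the right side is $1+o(1)$. Otherwise there are two cases.

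- If $u_t=0$, we use $\partial_y\log P(\tau,-b_t)=(\kappa+c)/\sqrt\tau$. The left side is $1-a\sigma/(m\sqrt\tau)+O(1/\tau)$, and the right side is $1+O(1/\tau)$.
- If $u_t=1$, we use $a_1^+-a_1^-=d$. The left side is $1-\sigma/m+O(\tau^{-1/2})$, and the right side is $1+O(\tau^{-1/2})$.

The claim follows for large $t_0$. Iterating it and summing over the $O(\sqrt{\tau_t})$ admissible states gives

$$Z_R(t)=O\big(t_0^{(1+\nu^*)/2}\,\tau_t^{-\nu^*/2}\big). \tag{12}$$

Since $Z_K\le1$, (10) also gives $Z_M(t)=O(\sqrt{t_0})$.

**Step 4: Lower bound on $Z_M$.** Let $\Psi(x)=e^x$ for $x\le0$ and $\Psi(x)=1+x$ for $x\ge0$. This function is convex and increasing, and $\Psi/\Psi'=1+x^+$. Put

$$H_t(j)=\tau_t^{\nu_2/2}F(z_t(j)),\qquad h_t=\Psi(H_t).$$

We claim that $M_th_{t+1}\ge h_t$ at every admissible state, for large $t_0$.

For $j\ge1$, Taylor's formula and (8) give

$$M_tH_{t+1}(j)-H_t(j)\ge\tau^{\nu_2/2-1}\big[v_u\zeta/2+O(\tau^{-1/2})\big]\ge0 .$$

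This row of $M_t$ is stochastic, so Jensen's inequality proves the claim.

For $j=0$ and $u_t=0$, bound $\Psi$ below by its tangent at $H_t(0)$. This gives

$$M_th_{t+1}(0)-h_t(0)\ge\Psi'(H_t(0))\,\frac am\,\tau^{(\nu_2-1)/2}\Big[F'(-c)-\kappa F(-c)^++O(\tau^{-\nu_2/2})\Big].$$

The bracket is positive by (8).

For $j=0$ and $u_t=1$, the row sum is $1+\sigma/m$. One step changes $H$ by $O(\tau^{(\nu_2-1)/2})$, which tends to zero. Since $\log\Psi$ is $1$-Lipschitz, the claim holds here too.

A step that leaves the admissible set lands within $O(\tau^{-1/2})$ of an endpoint of $J$. There $h_{t+1}\le\exp(-t^{\nu_2/2}/C)$, with $C$ independent of $t_0$. Hence the total $M$-weight of the admissible paths, each multiplied by $h_t$ at its endpoint, is at least

$$h_{t_0}(0)-O(\sqrt{t_0})\sum_{s\ge t_0}\exp(-s^{\nu_2/2}/C).$$

Since $h_{t_0}(0)\ge1$, we can now fix $t_0$ so that this is at least $1/2$. On admissible states $h_t\le Ct^{\nu_2/2}$, so

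$$Z_M(t)\ge t^{-\nu_2/2}/C. \tag{13}$$

**Step 5: Conclusion.** From (10), (12) and (13),

$$Z_K(t)\ge t^{-\nu^*/2-(\nu_2-\nu^*)/(2\omega)}/C .$$

The path that stays at $0$ until $t_0$ has $K$-weight at least $\min\{\mu,1-\mu\}^{t_0}$. Since $1/\omega\le g+2$, taking $\nu_2$ close to $\nu^*$ and applying Lemma 1 proves the lemma. ∎

*Proof of Theorem 1(a).* Let $T=\lceil\epsilon^{-2}\rceil$ and fix a schedule. Let $L$ be the likelihood ratio of $T$ arrivals of rate $\mu$ with respect to rate $\lambda$. For each fixed integer $k\ge2$,

$$\mathbb E_\lambda[L^k]=(1+O(\epsilon^2))^T\le C.$$

Hölder's inequality gives $\Pr_\mu(X>T)\le C\Pr_\lambda(X>T)^{1-1/k}$. Taking $k$ large and using Lemma 3, we obtain for every $\eta'>0$

$$\mathbb E_\lambda[\min\{X,T\}]\ge T^{1-\nu^*/2-\eta'}/C. \tag{14}$$

Now consider any ACK-based policy. Condition on the history up to a delivery, on all energy arrivals, and on the private randomness of $S_2$. Until the next delivery, every attempt has the same outcome, so the policy follows a deterministic schedule. Future data arrivals and channel states are independent of this conditioning.

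Thus (14) bounds the conditional mean of every $\min\{X_k,T\}$. The strong law for bounded martingale differences gives (a). ∎

### B. When $S_2$ Uses Policy (7) with Unlimited Energy

Fix $0<\nu<\nu^*$, and let $c$ attain the minimum in (6). Set

$$\beta=\frac cd\sqrt{\frac a2},\qquad V_t(j)=t^{\nu/2}f_\nu\Big(\frac j{\sqrt{2at}}-c\Big).$$

First take $\lambda=\mu$, and use the first line of (7) at all ages. From $j\ge1$, a step has mean $c\sqrt{a/(2t)}+O(t^{-3/2})$ and second moment $2a+O(t^{-1/2})$. By (5),

$$\partial_tV+c\sqrt{a/(2t)}\,\partial_jV+a\,\partial_j^2V=0 .$$

Taylor's formula and the growth bounds on $f_\nu$ show that one step multiplies $V$ in expectation by $1+O(t^{-3/2})$, uniformly in $j\ge1$.

From $j=0$, the chain moves up with probability $a+O(t^{-1/2})$, and a delivery occurs with probability $gd\,q_2(t+1)$. Counting $V$ as zero after a delivery, the factor is

$$1+c\sqrt{a/(2t)}\,\big(G(\nu)-g\big)+O(1/t).$$

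This is below $1$ for large $t$, because $G(\nu)<g$.

Hence $\mathbb E[V_t(Y_t);X>t]$ is bounded. We have $V_t\ge t^{\nu/2}f_\nu(-c)$, and survival is monotone in $\lambda$. For $\lambda<\mu$, policy (7) therefore satisfies

$$\Pr(X>t)\le Ct^{-\nu/2},\qquad 1\le t\le T. \tag{15}$$

Next we bound the tail beyond $T$. Continue (2) without stopping at $X$, with independent attempts of probabilities $q_2(t+1)$. Then $Y_t$ is the largest backward partial sum of independent variables in $[-1,1]$. The positive parts of their means sum to at most $2d\beta\sqrt t$. Hoeffding's maximal inequality gives

$$\Pr\big(Y_t\ge2d\beta\sqrt t+y\big)\le e^{-y^2/(2t)},\qquad y\ge0. \tag{16}$$

For $t\ge T$, use the test function $e^{s\epsilon j}$ with $s=\min\{1/4,g/5\}$. Its one-step factor is at most $1-s\epsilon^2/2+s^2\epsilon^2$ from $j\ge1$. From $j=0$, it is at most $1+2s\epsilon-g\epsilon/2$. Both factors are at most $1-s\epsilon^2/4$. By (16), $\mathbb E[e^{s\epsilon Y_T}]\le C$. Thus

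$$\Pr(X>t)\le Ce^{-t/(CT)}.$$

Take a weighted geometric mean of this bound and (15), the latter evaluated at $\min\{t,T\}$. For every $0<\nu'<\nu$ and all $t\ge1$, we get

$$\Pr(X>t)\le Ct^{-\nu'/2}e^{-t/(CT)}. \tag{17}$$

By (16) and Hölder's inequality, $\mathbb E[Y_t;X>t]\le C\sqrt t\,\Pr(X>t)^{1-1/k}$ for each fixed $k\ge2$. Summing over $t$ gives, for every $0<\nu''<\nu'$,

$$\mathbb E[X]\le CT^{1-\nu''/2},\qquad \mathbb E[X^2]\le CT^{2-\nu''/2},\qquad \mathbb E\Big[\sum_{t<X}(Y_t+A_t)\Big]\le CT^{3/2-\nu''/2}.$$

The cycles are i.i.d. By the renewal-reward theorem, the peak AoI is $\mathbb E[X]$ and the average AoI is $\mathbb E[X^2]/(2\mathbb E[X])+1/2$. The mean queue length is the last expectation above divided by $\mathbb E[X]$.

Bound these denominators by (14), with $\eta'$ small, and take $\nu''<\nu'<\nu$ close to $\nu^*$. This gives the three bounds of Theorem 1(b) when energy is unlimited.

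### C. When $S_2$ Uses Policy (7) with Harvested Energy

An attempt is now skipped if the battery is empty. Let $\epsilon<d\delta$. By (3), the unlimited-energy system makes fewer than $\delta$ attempts per slot in the long run. Its largest energy deficit is therefore finite almost surely. Choose $B_0$ such that a run starting at a delivery with at least $B_0$ units never skips, with probability at least $1/2$.

After any delivery, the following event has a positive probability that does not depend on the past. For $B_0+1$ slots, energy arrives in every slot, no data arrive, and no attempt is called for. In the next slot, the sensor delivers an update. Consequently, after every delivery there is a fixed positive probability of never skipping again.

After a skip, another delivery occurs almost surely. Indeed, once $\Delta>T$, the chain has drift at most $-\epsilon/2$ away from $0$, so it keeps returning to $0$. Each return gives a fixed positive probability of harvesting a unit and then delivering.

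There are thus finitely many skips almost surely. From some delivery onward, the system coincides with the unlimited-energy run started at that delivery. Each of these countably many runs has, almost surely, the averages found in Section IV-B. This completes the proof of Theorem 1. ∎

## V. Numerical Evaluation

The exponent depends on the channel only through $g$. It can be evaluated from the power series of (5), starting from

$$\frac{f_\nu(0)}{f_\nu'(0)}=\frac{\sqrt2\,\Gamma(1-\nu/2)}{\nu\,\Gamma((1-\nu)/2)} .$$

The table gives rounded values, which are not used in the proofs. The last column is for the collision channel with $p_{1/1,2}=0$ and $p_{2/2}=1$, where $g=(1-p_{1/1})/p_{1/1}$.

| Exponent $2-\nu^*$ | $g$ | Minimizing $c$ | $p_{1/1}$ |
|---|---|---|---|
| 1.90 | 0.41 | 0.73 | 0.71 |
| 1.75 | 1.42 | 0.58 | 0.41 |
| 1.50 | 6.0 | 0.36 | 0.14 |
| 1.25 | 33 | 0.17 | 0.03 |

A large $g$ means that an attempt disturbs the queue little, compared with the queue's own fluctuations. By Lemma 2, the exponent tends to $1$ as $g\to\infty$, which is the value for a sensor that sees the queue. It tends to the random access value $2$ as $g\to0$.

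## VI. Conclusions

We considered a sensor that can deliver only while a persistent data node with a lossy link has an empty queue. Its own ACKs lower the heavy-traffic exponent of the peak AoI from $2$ to exactly $2-\nu^*$. Policies that back off as $1/\sqrt\Delta$ approach this exponent, together with the optimal exponents of delay and average AoI. The analysis does not determine the $\epsilon^{o(1)}$ factor, and it does not cover a sensor that also overhears the ACKs of the data node.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] Z. Chen, N. Pappas, E. Björnson, and E. G. Larsson, "Age of information in a multiple access channel with heterogeneous traffic and an energy harvesting node," arXiv:1903.05066.

[3] Z. Chen, N. Pappas, E. Björnson, and E. G. Larsson, "Optimizing information freshness in a multiple access channel with heterogeneous devices," arXiv:1910.05144.

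[4] A. Kosta, N. Pappas, A. Ephremides, and V. Angelakis, "Age of information and throughput in a shared access network with heterogeneous traffic," arXiv:1806.08776.

[5] E. T. Ceran, D. Gündüz, and A. György, "Average age of information with hybrid ARQ under a resource constraint," *IEEE Trans. Wireless Commun.*, 2019.

[6] T. Stahlbuhk, B. Shrader, and E. Modiano, "Throughput maximization in uncooperative spectrum sharing networks," *IEEE/ACM Trans. Netw.*, 2020.

[7] J. Håstad, T. Leighton, and B. Rogoff, "Analysis of backoff protocols for multiple access channels," *SIAM J. Comput.*, 1996.

[8] L. Breiman, "First exit times from a square root boundary," in *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, 1967.

[9] K. Uchiyama, "Brownian first exit from and sojourn over one sided moving boundary and application," *Z. Wahrsch. Verw. Gebiete*, 1980.

[10] C. Jarzynski, "Nonequilibrium equality for free energy differences," *Phys. Rev. Lett.*, 1997.
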